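# Flat Minima Become Robust: Optimal Dimension-Free Out-of-Distribution Bounds via Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard out-of-distribution (OOD) bounds for neural networks contain a term that grows with the shift and does not decrease with the sample size. In the sharpness-based bound of Zou et al. (2024), this term is the robustness constant. We show that at flat minima it can be replaced by a vanishing term, and we find the optimal rate.

Consider ReLU networks of any depth $L$ and any width, and a source in $\mathbb R^d$ with a Gaussian noise component. Suppose that a network of sharpness at most $\kappa$ fits $n\ge (dL)^2$ examples labeled by another such network. Then its squared error is $O(\kappa r^4/\log^2 n)$ under every shift that moves inputs by at most $r$. For every $L\ge3$, no learner can improve this rate, even if it knows the target distribution. With a Lipschitz bound in place of the sharpness bound, any decay requires $e^{\Omega(d)}$ examples. The proof rests on a dimension-free second-order estimate for convex functions. We also characterize the activations for which source error transfers at a polynomial rate: they are exactly those whose derivative is bounded and holomorphic in a strip.

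## 1 Introduction

A model trained on a source distribution is often used on a different target distribution. Flat minima have been observed to tolerate this change better than sharp ones (Cha et al., 2021). Zou et al. (2024) explain the observation through algorithmic robustness (Xu and Mannor, 2012). They partition the sample space and bound the target risk by four terms: the training risk, a distance between cell masses, a sampling term, and the oscillation of the loss inside a cell. For random ReLU features, they bound the oscillation by the sharpness of the minimum. They ask for a theorem that covers general function classes under fewer assumptions.

This bound has two limitations. First, the sampling term involves the number of cells, which is exponential in the dimension for cells of fixed diameter. Second, the bound on the oscillation does not improve with more data. Even if the shift only moves points inside their cells, the guarantee does not tend to zero. Divergence and Wasserstein bounds have the same floor (Ben-David et al., 2010; Shen et al., 2018).

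We ask whether the floor is real. A shift of fixed size can put all target mass on a set that the source never visits, so importance weighting does not apply. Covering arguments need exponentially many examples. Nevertheless, we prove that flat minima become accurate on all such targets simultaneously, with a sample size linear in the dimension. No target data and no adversarial training are used.

The contributions are as follows.

- **A vanishing OOD bound.** For ReLU networks of any depth and width, the target risk is at most a constant times $\kappa r^4/\log^2 n$ (Theorem 3.2).
- **Optimality.** The dependence on $\kappa$, $r$ and $n$ is optimal at every depth $L\ge3$, for all learners. A Lipschitz constant cannot take the place of sharpness (Theorem 3.3).
- **A characterization of activations.** Dimension-free transfer at a polynomial rate holds if and only if the derivative of the activation is bounded and holomorphic in some strip. It holds with every exponent below one if and only if this is true in every strip (Theorem 3.8).

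## 2 Preliminary

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\gamma$ for the standard Gaussian measure on $\mathbb R^d$. The vectors $z,z'$ are independent with law $\gamma$. Unless stated otherwise, $c,C>0$ are universal constants that may change from line to line.

### 2.1 Problem formulation

Let $\sigma$ be the ReLU. A network of depth $L\ge2$ and arbitrary widths is
$$f_\theta(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))\in\mathbb R,\qquad B(\theta)=\prod_{j=1}^L\|W_j\|_F .$$
In both domains, labels are given by a teacher $f_*=f_{\theta_*}$ of depth $L$. The training set $S$ consists of $n$ independent inputs $x_i\sim\mathcal D_S$ and their labels. The risks $\widehat{\mathcal L}_S(f)$, $\mathcal L_S(f)$ and $\mathcal L_T(f)$ are the means of $(f-f_*)^2$ over $S$, over $\mathcal D_S$ and over the target $\mathcal D_T$.

**Definition 2.1 (Smoothed source).** The source is *$\tau$-smoothed* if it is the law of $x_0+\tau z$, where $\tau>0$ and $x_0$ is an arbitrary random vector independent of $z$.

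This includes nondegenerate Gaussian mixtures and manifold data observed with Gaussian noise. Some assumption of this kind is needed, since a source inside a hyperplane carries no information about the normal direction.

### 2.2 Algorithmic robustness

**Definition 2.2 (Robust risk).** For continuous $h$, let
$$\|h\|_{S,r}^2=\mathbb E_{x\sim\mathcal D_S}\sup_{\|\Delta\|\le r}h(x+\Delta)^2,\qquad \|h\|_S=\|h\|_{S,0}.$$
The robust risk of $f$ is $\mathcal L_r(f)=\|f-f_*\|_{S,r}^2$. A target is an *$r$-shift* if it can be coupled with the source so that inputs move by at most $r$.

**Proposition 2.3.** Every $r$-shift satisfies $\mathcal L_T(f)\le\mathcal L_r(f)$. For an arbitrary target, any $M>0$, and any countable Borel partition $\{C_i\}$ into cells of diameter at most $r$,
$$\mathbb E_{\mathcal D_T}\min\{(f-f_*)^2,M\}\le\mathcal L_r(f)+\frac M2\sum_i|\mathcal D_S(C_i)-\mathcal D_T(C_i)| .$$

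The first claim is immediate. For the second, couple the two inputs so that they lie in the same cell with maximal probability.

Thus $\mathcal L_r$ takes the place of the training risk, the robustness constant and the sampling term in the bound of Zou et al., with population cell masses in the distance term. The usual estimate for it is
$$\|h\|_{S,r}\le\|h\|_S+r\operatorname{Lip}(h).\tag{1}$$
The last term in (1) is the floor that we remove.

## 3 Main Results

We first state the OOD bound and its converse. We then give the connection between sharpness and robustness behind the bound, and finally turn to other activations.

### 3.1 Robust OOD Generalization Bound

Following Petzka et al. (2021), Zou et al. measure the sharpness of a layer by its squared norm times its Hessian trace. We apply this to every layer.

**Definition 3.1 (Sharpness).** Let
$$\kappa_j=\|W_j\|_F^2\cdot\frac1n\sum_{i}\|\nabla_{W_j}f_\theta(x_i)\|_F^2,\qquad Z=\Big(\frac1n\sum_i\big(\|x_i\|^2|f_\theta(x_i)|^{2L-2}\big)^{1/L}\Big)^{L},$$
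with the convention $\sigma'(0)=0$. The sharpness of the network is $\kappa(\theta,S)=\kappa_1\cdots\kappa_L/Z$, and it is infinite if $Z=0$.

Since $f_\theta$ is piecewise linear in $W_j$, the second factor in $\kappa_j$ is the trace of the Hessian of $\frac12\widehat{\mathcal L}_S$ in $W_j$, away from the kinks. The normalizer $Z$ is the same for all interpolants. It equals $d$ when $\|x_i\|^2=d$ and the labels are $\pm1$. Sharpness is invariant under rescalings of the layers that preserve $f_\theta$.

**Theorem 3.2.** Let $\mathcal D_S$ be $\tau$-smoothed, and scaled so that $\mathbb E\langle u,x\rangle^4\le3$ for all unit vectors $u$. With probability at least $1-\delta$, the following holds simultaneously for all $\theta$ and $\theta_*$ of depth $L$ and finite sharpness. Put
$$\kappa=\kappa(\theta,S)+\kappa(\theta_*,S),\qquad \eta=\frac{\widehat{\mathcal L}_S(f_\theta)}{\kappa}+\Big(\frac{dL+\log(1/\delta)}n\Big)^{1/4},\qquad \ell=\log\frac{\tau^2}\eta .$$
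If $\ell\ge C$ and $\tau/\ell\le r\le c\tau\sqrt\ell$, then every $r$-shift satisfies
$$\mathcal L_T(f_\theta)\le\mathcal L_r(f_\theta)\le C\,\frac{\kappa\,r^4}{\tau^2\ell^2}.$$

*Remark.* Suppose that $\theta$ interpolates and is at least as flat as the teacher. Once $n\ge\max\{(dL+\log(1/\delta))^2,\tau^{-32}\}$, the quantity $\ell$ is of order $\log n$. The bound is then $C\kappa(\theta_*,S)\,r^4/(\tau^2\log^2n)$. Sharpness enters the proof only through the inequality $B(\theta)^2\le\kappa(\theta,S)$, so the theorem also holds with $\kappa=B(\theta)^2+B(\theta_*)^2$.

The next theorem shows that no other use of sharpness gives a better rate.

**Theorem 3.3.** Let $\mathcal D_S=\gamma$. In each case below there are an $r$-shift $\mathcal D_T$ and two teachers with the following property. For every learner $\hat f$, which may be randomized and may know $\mathcal D_T$, the stated event has probability at least $1/3$ under one of the two teachers.

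(a) Let $L\ge3$, $n\ge3$, $d\ge C\log n$ and $0<r\le\sqrt{\log n}$. The teachers have depth $L$, and the event is
$$\kappa(\theta_*,S)\le C\quad\text{and}\quad\mathcal L_T(\hat f)\ge c\,\frac{r^4}{\log^2n}.$$

(b) Let $d\ge C$, $n\le e^{cd}$ and $0<r\le\sqrt d/2$. The teachers are $1$-Lipschitz ReLU networks, and the event is $\mathcal L_T(\hat f)\ge cr^2$.

Scaling the last layer multiplies sharpness and risk by the same factor. Hence, for a Gaussian source and $C\log n\le d\le\sqrt n/L$, the optimal rate at every depth $L\ge3$ is $\kappa r^4/\log^2n$, throughout the range of $r$ in Theorem 3.2. By part (b), the floor in (1) is unavoidable with subexponentially many examples if only a Lipschitz constant is known. Both theorems are proved in Appendix C.

### 3.2 Sharpness and Robustness

Sharpness gives more than a Lipschitz bound. It limits the total sensitivity over all directions, and it limits curvature.

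**Definition 3.4.** A function $F$ is *$B$-regular* if there is a matrix $M$ with $\|M\|_F\le B$ such that $|F(x)-F(x')|\le\|M(x-x')\|$ for all $x,x'$.

**Lemma 3.5.** We have $B(\theta)^2\le\kappa(\theta,S)$. Moreover, $f_\theta$ is a difference of two convex $B(\theta)$-regular functions. The second claim remains true if arbitrary biases are added.

The central result is a deterministic inequality for such differences.

**Theorem 3.6.** Let $\mathcal D_S$ be $\tau$-smoothed, and let $h$ be a difference of two convex $B$-regular functions. Suppose that $\|h\|_S\le B\tau e^{-\ell}$, where $\ell\ge C$. Then, for $\tau/\ell\le r\le c\tau\sqrt\ell$,
$$\|h\|_{S,r}\le C\,\frac{Br^2}{\tau\ell}.$$

*Remark.* The upper limit on $r$ has the right order. For $\mathcal D_S=\gamma$, the function $h(x)=\sigma(x_1-2\sqrt\ell)$ has $\|h\|_S\le e^{-\ell}$, while $\|h\|_{S,r}\ge\sqrt\ell$ at $r=4\sqrt\ell$.

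To see the idea, take $B=\tau=1$. Gaussian noise of scale $s$ hides a displacement of length $r$, at the price of a likelihood ratio $e^{O(r^2/s^2)}$. We can therefore afford $s\asymp r/\sqrt\ell$. The noise changes a regular function by $O(s)$, which gives only the rate $r/\sqrt\ell$.

The optimal rate requires a change of $O(s^2)$. This is false on average over the noise, because the shift can move the input onto many kinks at once. The next lemma says that it is true on a set of noise values of probability $e^{-O(r^2/s^2)}$, which is a price we are already paying.

**Lemma 3.7 (Large sections).** Let $F$ be smooth, convex and $1$-regular on $\mathbb R^d$. Let $K\ge1$, $s\in(0,1]$ and $p\in(0,1)$ satisfy
$$(1+\log_2(1/s))\log(1/p)\le K.$$
Then, for all $x$ outside a set of Gaussian measure at most $p$, all $y$ with $\|y-x\|\le s\sqrt K$, and all $q\in\mathbb R^d$,
$$\gamma\big\{z:\ F(y+sz)\le F(y)+s\langle q,z\rangle+1200s^2\big\}\ge e^{-500K}.$$

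Alexandrov's theorem says that a convex function behaves quadratically at almost every point. Lemma 3.7 gives a weak form of this behavior at *every* point near a typical one, with constants that do not depend on the dimension. The proofs are in Appendix B.

### 3.3 Case Study

We now determine which activations allow a faster rate. In this subsection, $\sigma$ is any Lipschitz function.

Let $\mathcal N_\sigma(L,B)$ be the class of depth-$L$ networks with activation $\sigma$ in which each row of $W_1$ has Euclidean norm at most $B$, and each row of a later matrix has $\ell_1$ norm at most $B$. Biases, widths and input dimension are arbitrary.

Fix $L,B,r,\tau$. We say that *transfer holds with exponent $\alpha$* if there is a constant $C_0$ such that
$$\|h\|_{S,r}\le C_0\|h\|_S^{\alpha}$$
in every dimension, for every $\tau$-smoothed source, and for every difference $h$ of two networks in $\mathcal N_\sigma(L,B)$ with $\|h\|_S\le1$. We call $\sigma$ *$a$-analytic* if $\sigma'$ extends to a bounded holomorphic function on the strip $\{|\operatorname{Im}\zeta|<a\}$.

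**Theorem 3.8.** Let $\sigma$ be Lipschitz.

(i) For all $L,B,r,\tau$, every such $h$ with $\|h\|_S\le\frac12$ satisfies $\|h\|_{S,r}\le C_0/\sqrt{\log(1/\|h\|_S)}$. Here $C_0$ depends only on $\sigma,L,B,r,\tau$.

(ii) If $\sigma$ is $a$-analytic for some $a>0$, then for all $L,B,r,\tau$ transfer holds with some exponent $\alpha>0$. If $\sigma$ is $a$-analytic for every $a$, transfer holds with every $\alpha<1$.

(iii) Conversely, suppose that transfer holds with exponent $\alpha\in(0,1)$ for $L=2$, $B=1$ and some $r>0$, even just for standard Gaussian sources. Then $\sigma$ is $a$-analytic for every $a<\alpha r/(16\pi(1-\alpha))$.

The proof is in Appendix D.

**Example 3.9.** Common activations fall into three classes.

- For GELU, erf and sine, every exponent below one is attained. A source rate $n^{-\beta}$ gives the target rate $n^{-\beta+o(1)}$ under shifts of any fixed size.
- For tanh, sigmoid, softplus and SiLU, some positive exponent is attained. Their derivatives have poles, so exponents close to one already fail for $L=2$, $B=1$ and Gaussian sources.
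- For ReLU, leaky ReLU and ELU, every positive exponent fails in that same case.

## 4 Related Work

Additive OOD bounds use hypothesis-class divergences (Ben-David et al., 2010), Wasserstein distances (Shen et al., 2018) or robustness (Mansour and Schain, 2014; Zou et al., 2024). They do not tend to zero under a fixed shift. Convergent bounds are known under transfer exponents (Hanneke and Kpotufe, 2019), which assume an inequality between source and target errors. They are also known for Hölder classes (Pathak et al., 2022), with rates that deteriorate with the dimension.

The closest results that prove transfer inequalities concern polynomials and holomorphic functions. Kalavasis et al. (2024) treat low-degree polynomials under density-ratio conditions relative to a log-concave measure. Adcock et al. (2026) also point out the floor in additive bounds. They obtain algebraic OOD rates for holomorphic functions with summable anisotropy, using polynomial estimators or networks built to emulate them. Theorem 3.2 needs neither smoothness nor anisotropy, allows singular targets, and covers every flat minimum. Uniform recovery of ReLU networks is intractable in general (Berner et al., 2023; Dong and Ma, 2023), and the robust risk lies between the mean squared and uniform errors. Adversarial Rademacher bounds (Khim and Loh, 2018; Awasthi et al., 2020) require a small adversarial training loss, which we do not assume.

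Sharpness has been related to input sensitivity (Ma and Ying, 2021) and to the path norm of shallow networks (Wu and Su, 2023). Wen et al. (2023) and Vardhan et al. (2026) study when the flattest interpolants generalize in distribution. The first part of Lemma 3.5 uses homogeneity much as Wen et al. do. Its second part adds norm estimates to the convex decomposition of Zhang et al. (2018).

Several other ingredients are borrowed. The Gaussian change of measure is familiar from randomized smoothing (Cohen et al., 2019; Kumar et al., 2022), although our predictors are not smoothed. The entropy argument in Lemma B.1 adapts the classical converse for sending a Gaussian source over a Gaussian channel (Goblick, 1965). Theorem 3.8(ii) uses polynomial extrapolation as in stable analytic continuation (Demanet and Townsend, 2019).

## 5 Conclusion

On smoothed sources, flat minima of deep ReLU networks are consistent under all shifts of fixed size, and the optimal rate is $\kappa r^4/\log^2n$. A dimension-free polynomial transfer inequality holds exactly for activations that are analytic in a strip.

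These are statements about rates, and the constants in the proofs are large. The labeling function is assumed to be the same in both domains. At depth two, the upper bound holds and Theorem 3.8 excludes a polynomial transfer inequality, but we do not determine the exact rate.

## Appendix A: Notations and Tools

We write $H$ for differential entropy and $\mathrm{KL}$ for relative entropy. Besides their basic properties, we use the following facts.

**(T1) Sums.** A $B_1$-regular function plus a $B_2$-regular function is $(B_1+B_2)$-regular. To see this, take $M^\top M=(B_1+B_2)(M_1^\top M_1/B_1+M_2^\top M_2/B_2)$ and apply Cauchy–Schwarz.

**(T2) Gradients.** Let $F$ be smooth and $1$-regular. Choose orthonormal coordinates in which $M^\top M=\operatorname{diag}(m_i^2)$. All gradients of $F$, and hence their averages, lie in the ellipsoid $\{(m_iu_i)_i:\|u\|\le1\}$. By Cauchy–Schwarz, a random vector $g$ in this ellipsoid satisfies $\sum_i(\mathbb Eg_i^2)^{1/2}\le1$.

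**(T3) Change of measure.** Cauchy–Schwarz applied to the Gaussian likelihood ratio gives
$$(\mathbb E_z\,G(y+sz))^2\le e^{\|y-x\|^2/s^2}\,\mathbb E_z\,G(x+sz)^2.$$

**(T4) Gaussian calculus.** For a smooth Lipschitz map $G:\mathbb R^d\to\mathbb R^d$, integration by parts gives $\mathbb E\langle G(z),z\rangle=\mathbb E\operatorname{div}G(z)$. The Poincaré inequality gives $\mathbb E\|G-\mathbb EG\|^2\le\mathbb E\|\nabla G\|_F^2$.

**(T5) Grünbaum's inequality.** A real random variable $X$ with a log-concave density satisfies $\mathbb P(X\ge\mathbb EX)\ge1/e$ (see Lovász and Vempala, 2007).

**(T6) Rademacher complexity.** The class of depth-$L$ ReLU networks with $B(\theta)\le1$ has empirical Rademacher complexity at most $C\sqrt L\,(\sum_i\|x_i\|^2)^{1/2}/n$, whatever the widths (Golowich et al., 2018, Theorem 1).

## Appendix B: Sharpness and Robustness

### B.1 Proof of Lemma 3.5

Let $h_0=x$ and $h_j=\sigma(W_jh_{j-1})$ for $j<L$. Let $D_j$ be the diagonal matrix that indicates the positive entries of $h_j$. Put $g_L=1$ and $g_j=D_jW_{j+1}^\top g_{j+1}$. Then $\nabla_{W_j}f_\theta=g_jh_{j-1}^\top$, and $f_\theta(x)=\langle g_j,h_j\rangle$ for $1\le j<L$. Hence
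$$\prod_{j=1}^L\|\nabla_{W_j}f_\theta(x)\|_F^2=\|x\|^2\prod_{j=1}^{L-1}\|g_j\|^2\|h_j\|^2\ge\|x\|^2|f_\theta(x)|^{2L-2}.$$
Hölder's inequality over the sample gives $\kappa_1\cdots\kappa_L\ge B(\theta)^2Z$.

For the decomposition, we write the preactivation of layer $j$ as $P_j-N_j$, where all coordinates of $P_j$ and $N_j$ are convex. Start with $P_1=W_1x+b_1$ and $N_1=0$. Split $W_{j+1}=W^+-W^-$ into its positive and negative parts. Since $\sigma(P_j-N_j)=\max(P_j,N_j)-N_j$, we may take
$$P_{j+1}=W^+\max(P_j,N_j)+W^-N_j+b_{j+1},\qquad N_{j+1}=W^-\max(P_j,N_j)+W^+N_j.$$
For two inputs $x,x'$, let $e_j$ be the coordinatewise maximum of $|P_j(x)-P_j(x')|$ and $|N_j(x)-N_j(x')|$. Then $e_{j+1}\le(W^++W^-)e_j$ coordinatewise, so $\|e_{j+1}\|\le\|W_{j+1}\|_F\|e_j\|$. Thus $P_L$ and $N_L$ are both $B(\theta)$-regular, with $M=W_1\prod_{j\ge2}\|W_j\|_F$. ∎

### B.2 Noise adapted to a convex function

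Let $F$ be smooth, convex and $1$-regular. Fix $t\in(0,1]$ and $\lambda>0$. The proximal map $\Pi=(I+\lambda\nabla F)^{-1}$ is smooth, and its Jacobian is symmetric with eigenvalues in $(0,1]$.

The map $v\mapsto\mathbb E\,\Pi(v+tz)$ has a positive definite Jacobian and differs from the identity by at most $\lambda$. It is therefore a diffeomorphism of $\mathbb R^d$. Let $v(y)$ be its inverse, and define
$$U=\Pi(v(y)+tz),\qquad J=\nabla\Pi(v(y)+tz),\qquad D(y)=\mathbb E_z\operatorname{tr}(I-J).$$
Then $\mathbb E_zU=y$, and $v(y)=y+\lambda g(y)$ with $g(y)=\mathbb E_z\nabla F(U)$. The function $D$ is continuous and nonnegative. It measures the number of directions in which $\Pi$ suppresses the noise.

**Lemma B.1.** (a) For every $y$, we have $\mathbb E_zF(U)-F(y)\le t^2D(y)/\lambda$.

(b) Let $x$ have law $\gamma$ conditioned on a set of measure at least $p$. Let $y=x+\Delta(x)$, where $\Delta$ is measurable and $\|\Delta\|\le r$. Then
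$$\mathbb E\,D(y)\le(1+t^2)\big(r^2/t^2+2\lambda+2\log(1/p)\big).$$

*Proof.* (a) We have $U-y=tz-\lambda(\nabla F(U)-g)$. By convexity and $\mathbb E_zU=y$,
$$\mathbb E_zF(U)-F(y)\le\mathbb E_z\langle\nabla F(U)-g,\,U-y\rangle\le t\,\mathbb E_z\langle\nabla F(U),z\rangle .$$
The Jacobian of $z\mapsto\nabla F(U)$ is $t(I-J)/\lambda$, so (T4) gives the claim.

(b) Take $z$ independent of $x$. We regard $V=v(y)+tz$ as a noisy encoding of $x$, and use $U=\Pi(V)$ to decode it. Put
$$w=1+t^2,\qquad \mu=\mathbb E\|x\|^2-d,\qquad b=\mathbb E\langle x,\Delta\rangle,\qquad \bar D=\mathbb ED(y).$$
The density of $x$ and the conditional law of $V$ are explicit, and they give
$$H(x)+H(V\mid x)\ge d\log(2\pi et)+\mu/2-\log(1/p).\tag{2}$$

By (T4), $\mathbb E_z\|U-y\|^2\le t^2\mathbb E_z\|J\|_F^2\le t^2(d-D(y))$. Since $\mathbb E[U\mid x]=y$ and $wx-y=t^2x-\Delta$,
$$\mathbb E\|wx-U\|^2\le t^4(d+\mu)-2t^2b+r^2+t^2(d-\bar D).$$
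Conditional entropy is at most the cross-entropy against the Gaussian with mean $U/w$ and covariance $(t^2/w)I$. Therefore
$$H(x\mid V)\le\frac d2\log\frac{2\pi et^2}{w}+\frac{t^2\mu-2b+r^2/t^2-\bar D}{2w}.\tag{3}$$

Now use the coordinates of (T2). Let $a_i=(\mathbb E(y_i+tz_i)^2/w)^{1/2}$ and $u_i=\lambda(\mathbb Eg_i(y)^2)^{1/2}$. Since $V=y+tz+\lambda g(y)$, we have $(\mathbb EV_i^2/w)^{1/2}\le a_i+u_i$. Moreover,
$$\log(a_i+u_i)\le a_i+u_i-1\le\frac{a_i^2-1}2+u_i,\qquad\sum_i(a_i^2-1)\le\frac{\mu+2b+r^2}{w},\qquad\sum_iu_i\le\lambda .$$
Thus
$$H(V)\le\sum_i\tfrac12\log(2\pi e\,\mathbb EV_i^2)\le\frac d2\log(2\pi ew)+\frac{\mu+2b+r^2}{2w}+\lambda.\tag{4}$$

Insert (2)–(4) into the identity $H(x)+H(V\mid x)=H(V)+H(x\mid V)$. All terms in $d$, $\mu$ and $b$ cancel. What remains is $\bar D/(2w)\le r^2/(2t^2)+\lambda+\log(1/p)$. ∎

### B.3 Proof of Lemma 3.7

**Step 1: the exceptional set.** Let $r=s\sqrt K$ and $m=\lfloor\log_2(1/s)\rfloor$. For $0\le j\le m$, apply Section B.2 with
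$$t_j=2^js,\qquad\lambda_j=r^2/t_j^2+\log(1/p),$$
and call the resulting objects $U_j,J_j,D_j$. The hypothesis on $p$ gives $\sum_j\lambda_j\le7K/3$. Define the continuous function
$$\Lambda(y)=5\sum_jD_j(y)+K\Big(1+\sum_j2^{-j}\frac{D_j(y)}{\lambda_j}\Big).$$

Let $\mathcal A$ be the set of $x$ for which the maximum of $\Lambda$ over the ball $\|y-x\|\le r$ exceeds $120K$. Suppose that $\gamma(\mathcal A)>p$. Draw $x$ from $\gamma$ conditioned on $\mathcal A$, and let $y$ be a measurably chosen maximizer. Lemma B.1(b) gives $\mathbb ED_j(y)\le8\lambda_j$. Hence $\mathbb E\Lambda(y)\le280K/3+17K<120K$, a contradiction.

So $\gamma(\mathcal A)\le p$. It remains to prove the stated inequality at every $y$ with $\Lambda(y)\le120K$.

**Step 2: combining the scales.** Put $w_j=\frac34\,4^{-j}$ for $0\le j\le m$, and $w_*=4^{-m-1}\le s^2$. These weights sum to one. Define
$$T(z)=w_*z+\sum_jw_j\frac{U_j-y}{t_j}.$$
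Then $\mathbb ET=0$. The Jacobian $A=w_*I+\sum_jw_jJ_j$ satisfies $w_*I\preceq A\preceq I$, so $T$ is a diffeomorphism of $\mathbb R^d$.

Regularity gives $\mathbb EF(y+sz)-F(y)\le s$. By convexity and Lemma B.1(a),
$$\mathbb EF(y+sT)-F(y)\le w_*s+\sum_jw_j\frac s{t_j}\cdot\frac{t_j^2D_j}{\lambda_j}\le s^2\Big(1+\sum_j2^{-j}\frac{D_j}{\lambda_j}\Big).\tag{5}$$

We next bound the relative entropy of $T$. Every $a\in[w_*,1]$ satisfies
$$-\log a\le\tfrac83(1-a)+\log4\cdot\#\{j:a<w_j/2\}.$$
For $a\ge3/8$ this follows from $-\log a\le(1-a)/a$. For $a<3/8$, let $i$ be the count on the right. Then $a\ge\frac384^{-i}$, and $\log\frac83\le\frac83(1-a)$.

Since $A\succeq w_jJ_j$, the number of eigenvalues of $A$ below $w_j/2$ is at most the number of eigenvalues of $J_j$ below $1/2$. That number is at most $2\operatorname{tr}(I-J_j)$. Also $\operatorname{tr}(I-A)=\sum_jw_j\operatorname{tr}(I-J_j)$. Summing over the eigenvalues of $A$ gives
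$$-\log\det A\le5\sum_j\operatorname{tr}(I-J_j).$$
By (T4), $\mathbb E\|T\|^2\le d$. The change of variables formula now yields
$$\mathrm{KL}(\operatorname{law}T\,\|\,\gamma)=\mathbb E\Big[\frac{\|T\|^2-\|z\|^2}2-\log\det A\Big]\le5\sum_jD_j(y).\tag{6}$$

**Step 3: the measure of a section.** Let
$$\varphi(z)=F(y+sz)-F(y)-s\langle\nabla F(y),z\rangle,\qquad u=q-\nabla F(y).$$
The function $\varphi$ is convex and nonnegative. For $\vartheta\in\mathbb R$, consider the log-concave probability measure
$$d\nu=Z_\vartheta^{-1}\exp\big(\vartheta\langle u,z\rangle-K\varphi(z)/s^2\big)\,d\gamma .$$
If $u\ne0$, then $Z_\vartheta\to\infty$ as $|\vartheta|\to\infty$, and we take $\vartheta$ to be the minimizer of $Z_\vartheta$. If $u=0$, we take $\vartheta=0$. In both cases $\mathbb E_\nu\langle u,z\rangle=0$.

Since $\mathbb ET=0$, the Gibbs variational principle and (5)–(6) give
$$\mathrm{KL}(\nu\|\gamma)+\frac K{s^2}\mathbb E_\nu\varphi=-\log Z_\vartheta\le\mathrm{KL}(\operatorname{law}T\|\gamma)+\frac K{s^2}\mathbb E\varphi(T)\le\Lambda(y)\le120K .$$
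Let $E=\{\langle u,z\rangle\ge0,\ \varphi\le1200s^2\}$. Marginals of log-concave measures are log-concave, so (T5) and Markov's inequality give $\nu(E)\ge1/e-1/10\ge1/4$.

By data processing, $\nu(E)\log(1/\gamma(E))\le\mathrm{KL}(\nu\|\gamma)+\log2$. Hence $\gamma(E)\ge e^{-500K}$. Finally, $E$ is contained in the set in the statement of the lemma. ∎

### B.4 Proof of Theorem 3.6

First let $\mathcal D_S=\gamma$ and $B=\tau=1$, and write $h=F_1-F_2$. Without any assumption on $\|h\|_S$, we claim that
$$\|h\|_{S,r}\le Cr^2/\ell+2e^{\ell/2}\|h\|_S\qquad\text{for }\ell\ge C,\ \ 1/\ell\le r\le c\sqrt\ell .\tag{7}$$
Convolution with a narrow Gaussian preserves convexity and regularity, and changes each $F_i$ by an arbitrarily small amount, uniformly. So we may assume that both functions are smooth.

Take
$$K=\ell/1002,\qquad s=2r/\sqrt K,\qquad p=\ell^{-4}.$$
For small $c$ we have $\ell^{-3/2}\le s\le1$. The hypotheses of Lemma 3.7 therefore hold for $\ell\ge C$.

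Let $\rho=(1+s^2)^{-1/2}$, $\tilde F_i(x)=F_i(\rho x)$ and $\tilde h=\tilde F_1-\tilde F_2$. Define $Q(x)=(\mathbb E_z\tilde h(x+sz)^2)^{1/2}$. Since $\rho(x+sz)$ has law $\gamma$, we have $\mathbb EQ^2=\|h\|_S^2$.

Suppose that $x$ lies outside the exceptional sets of both $\tilde F_1$ and $\tilde F_2$. Given $\|\Delta\|\le r$, put $y=x+\Delta/\rho$, so that $\|y-x\|\le2r=s\sqrt K$. Apply Lemma 3.7 to $\tilde F_2$ with $q=\nabla\tilde F_1(y)$. Since $\tilde F_1$ lies above its tangent plane,
$$\tilde h(y+sz)\ge\tilde h(y)-1200s^2$$
with probability at least $e^{-500K}$. Exchanging the two functions gives the same statement for $-\tilde h$.

Apply (T3) to the indicator of the set $\{|\tilde h|\ge|\tilde h(y)|-1200s^2\}$. The point $x+sz$ lies in this set with probability at least $e^{-1001K}$. Hence
$$|\tilde h(y)|\le1200s^2+e^{501K}Q(x).$$
By (T1), $h$ is $2$-regular, with some matrix $M$. Since $\tilde h(y)=h(\rho x+\Delta)$ and $1-\rho\le s^2/2$,
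$$\sup_{\|\Delta\|\le r}|h(x+\Delta)|\le1200s^2+\tfrac12s^2\|Mx\|+e^{\ell/2}Q(x).$$

On the exceptional sets, whose total measure is at most $2p$, the supremum is at most $|h(x)|+2r$. Taking $L^2$ norms gives
$$\|h\|_{S,r}\le1201s^2+(e^{\ell/2}+1)\|h\|_S+2r\sqrt{2p}.$$
This proves (7), because $s^2=4008r^2/\ell$ and $r\sqrt p\le r^2/\ell$.

In the general case, fix $x_0$ and apply (7) to $z\mapsto h(x_0+\tau z)/(B\tau)$, with radius $r/\tau$. Taking the $L^2$ norm over $x_0$ gives
$$\|h\|_{S,r}\le C\frac{Br^2}{\tau\ell}+2B\tau e^{-\ell/2}.$$
The first term dominates, since $e^{-\ell/2}\le\ell^{-3}\le r^2/(\tau^2\ell)$. ∎

## Appendix C: Proofs of the OOD Bounds

### C.1 Proof of Theorem 3.2

Let $\eta_0=((dL+\log(1/\delta))/n)^{1/4}$. The moment assumption gives $\tau^2\le\sqrt3$, so we may assume that $\eta_0\le1$.

Let $\mathcal H$ be the convex hull of the networks with $B(\theta)\le1$. Each $h\in\mathcal H$ is $1$-regular and vanishes at the origin. By Minkowski's inequality, $\mathbb Eh^4\le\mathbb E\|Mx\|^4\le3$. It follows that
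$$\mathbb Eh^2\le\mathbb E\min(h^2,1/\eta_0)+3\eta_0 .$$
The map $u\mapsto\min(u^2,1/\eta_0)$ is bounded by $1/\eta_0$ and is $2\eta_0^{-1/2}$-Lipschitz. Apply symmetrization, contraction, (T6) and McDiarmid's inequality. With probability at least $1-\delta$, all $h\in\mathcal H$ satisfy
$$\mathbb Eh^2\le\frac1n\sum_ih(x_i)^2+C\sqrt{\frac{dL}{\eta_0n}}+\frac1{\eta_0}\sqrt{\frac{\log(1/\delta)}n}+3\eta_0\le\frac1n\sum_ih(x_i)^2+C\eta_0 .$$

Now let $h=f_\theta-f_*$ and $B=\sqrt{2\kappa}$. Lemma 3.5 gives $B(\theta)+B(\theta_*)\le B$, so $h/B\in\mathcal H$. For $\ell\ge C$,
$$\|h\|_S^2\le C\kappa\eta=C\kappa\tau^2e^{-\ell}\le B^2\tau^2e^{-\ell/2}.$$
By Lemma 3.5 and (T1), $h$ is a difference of two convex $B$-regular functions. Apply Theorem 3.6 with $\ell/4$ in place of $\ell$ and $4r$ in place of $r$. Since $\|h\|_{S,r}\le\|h\|_{S,4r}$, the theorem follows. ∎

### C.2 Proof of Theorem 3.3

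**The construction.** Let $k$ be an integer with $r^2\le k\le d/2$. Put $m=\lceil\pi\sqrt k/r\rceil$, so that $4\le m\le2\pi\sqrt k/r$. For $v\in\mathbb R^2$ and $u_\phi=(\cos\phi,\sin\phi)$, define
$$a(v)=\frac1m\sum_{i=0}^{m-1}|\langle u_{i\pi/m},v\rangle|,\qquad\tilde a(v)=\frac1m\sum_{i=0}^{m-1}|\langle u_{(i+1/2)\pi/m},v\rangle|.$$
The function $a$ has kinks on $2m$ equally spaced rays. Let $\phi\in[0,\frac\pi{2m}]$ be the angle between $v$ and the nearest of these rays. Summing the sines gives
$$a(v)=\|v\|\frac{\cos(\frac\pi{2m}-\phi)}{m\sin\frac\pi{2m}},\qquad\tilde a(v)=\|v\|\frac{\cos\phi}{m\sin\frac\pi{2m}}.\tag{8}$$
Let $\beta=\frac1m\tan\frac\pi{4m}$, which lies between $\frac{\pi}{4m^2}$ and $\frac1m$. Then $|\tilde a-a|\le\beta\|v\|$ everywhere. On the kink rays, $\tilde a-a=\beta\|v\|$ and $a\le\frac2\pi\|v\|$.

Split the first $2k$ coordinates of $x$ into pairs $v_1,\dots,v_k$, and set
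$$G=\frac1k\sum_ja(v_j),\qquad\tilde G=\frac1k\sum_j\tilde a(v_j),\qquad g=\sigma\big(\tilde G-(1+\beta)G\big).$$
Call $x$ *typical* if
$$g(x)=0,\quad\tfrac12\le G(x)\le2,\quad\sum_j\|v_j\|\ge k,\quad\sum_j\|v_j\|^2\le4k,\quad\tfrac d2\le\|x\|^2\le2d .$$
Under $\gamma$, both $a(v_j)$ and $\tilde a(v_j)$ have mean $\sqrt{2/\pi}$, and $\mathbb E\|v_j\|=\sqrt{\pi/2}$. The independent variables $(\tilde a-(1+\beta)a)(v_j)/\beta$ have mean $-\sqrt{2/\pi}$ and absolute value at most $2\|v_j\|$. By sub-Gaussian and chi-square tail bounds, $x$ is typical with probability at least $1-Ce^{-ck}$.

**The target.** If $x$ is typical, rotate each $v_j$ to its nearest kink ray. Otherwise leave $x$ unchanged. This moves $x$ by at most $\frac\pi{2m}\sqrt{4k}\le r$, so the resulting law $\mathcal D_T$ is an $r$-shift. At the image of a typical point, $g\ge(1-2/\pi)\beta$. For $k\ge C$ this gives
$$\|g\|_{L^2(\mathcal D_T)}\ge c/m^2\ge cr^2/k.\tag{9}$$

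In both parts, $k$ will be large enough that all $n$ inputs are typical with probability at least $0.9$. On this event, two teachers that differ by a multiple of $g$ give the same labels. The learner's output is then at least half their distance in $L^2(\mathcal D_T)$ from one of them. So, for one fixed teacher, with probability at least $0.45$ the sample is typical and the error is at least half this distance.

**(a)** Take $k=\lceil C\log n\rceil$, and the teachers $G$ and $G+g$. The risk bound follows from (9). It remains to bound their sharpness on a typical sample.

The first layer has the $4mk$ rows $\pm u_\phi/\sqrt{mk}$, placed in the appropriate coordinate planes. The second layer has two units, which compute $G$ and $g$. The third layer is $(1,0)$ or $(1,1)$. Each further layer is the scalar $1$. Thus $\|W_1\|_F^2=4$, $\|W_2\|_F^2\le12$ and $\|W_3\|_F^2\le2$.

On a typical sample, $\|W_1x_i\|^2\le16$ and $\|x_i\|^2\le2d$. Hence $\kappa_1\le Cd$ and $\kappa_2,\kappa_3\le C$. For $j\ge4$ we have $\kappa_j=\mu$, where $\mu=\frac1n\sum_iG(x_i)^2\ge\frac14$.

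Since $G(x_i)\le2$, we have $G(x_i)^{2-2/L}\ge4^{-1/L}G(x_i)^2$. This gives $Z\ge d\mu^L/8$. Therefore $\kappa(\theta_*,S)\le C\mu^{-3}\le C$.

**(b)** Take $k=\lfloor d/2\rfloor$. By (8), the gradients of $a$ and $\tilde a$ have the same length, which is at most $1$, and make an angle $\frac\pi{2m}$. Hence $\tilde a-(1+\beta)a$ is $\frac3m$-Lipschitz, and $g$ is $\frac3{m\sqrt k}$-Lipschitz.

Use the teachers $0$ and $\frac13m\sqrt k\,g$. By (9), their distance is at least $c\sqrt k/m\ge cr$. ∎

## Appendix D: Case Study

Write $\varepsilon=\|h\|_S$, and let
$$\Phi(t)=h\big(x_0+\Delta+\tau(z\cos t+z'\sin t)\big).$$
Then $\Phi(0)=h(x+\Delta)$, where $x=x_0+\tau z$. For $0<t\le1$ and $\|\Delta\|\le r$, (T3) and $\sin t\ge t/2$ give
$$|\mathbb E_{z'}\Phi(t)|\le e^{2r^2/(\tau t)^2}Q_t,\qquad Q_t^2=\mathbb E_{z'}\,h\big(x_0+\tau(z\cos t+z'\sin t)\big)^2.\tag{10}$$
The variable $Q_t$ does not depend on $\Delta$, and $\mathbb EQ_t^2=\varepsilon^2$.

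### D.1 Proof of Theorem 3.8(i)

Applying (T1) layer by layer shows that $h$ is $B'$-regular, with $B'=2B^L\operatorname{Lip}(\sigma)^{L-1}$. So $|\Phi(0)-\mathbb E_{z'}\Phi(t)|\le\tau t(\|Mz\|+B')$. Together with (10), this gives
$$\|h\|_{S,r}\le2\tau B't+e^{2r^2/(\tau t)^2}\varepsilon.$$
Take $t=\min\{1,\,2r/(\tau\sqrt{\log(1/\varepsilon)})\}$, or let $t\to0$ if $\varepsilon=0$. ∎

### D.2 Proof of Theorem 3.8(ii)

**Derivatives.** Fix $b>0$ and an integer $D\ge b^2$, and put $\varrho=b/\sqrt D\le1$. For the value $u(t)$ of a unit along the path above, define
$$[u]=\sum_{i=1}^D\varrho^i\,\Big\|\sup_{\Delta,t}\frac{|u^{(i)}(t)|}{i!}\Big\|_{L^{2D/i}},$$
where the norms are taken over $(x_0,z,z')$.

A first-layer preactivation with weight vector $w$ has $|u^{(i)}|\le\tau(|\langle w,z\rangle|+|\langle w,z'\rangle|)$. The $L^{2D}$ norm of the right side is at most $3\tau B\sqrt D$. Hence $[u]\le A_1:=6\tau Bb$.

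Let $\mathsf M(a)$ be the supremum of $|\sigma'|$ on the strip of half-width $a$. Cauchy's estimate gives $|\sigma^{(k)}|/k!\le\mathsf M(a)a^{1-k}$ on $\mathbb R$. Faà di Bruno's formula reads
$$\frac{(\sigma\circ u)^{(i)}}{i!}=\sum_{k\ge1}\frac{\sigma^{(k)}(u)}{k!}\sum_{\substack{i_1+\dots+i_k=i\\ i_j\ge1}}\ \prod_j\frac{u^{(i_j)}}{i_j!}.$$
By Hölder's inequality, whenever $[u]\le a/2$,
$$[\sigma\circ u]\le\sum_{k\ge1}\mathsf M(a)a^{1-k}[u]^k\le2\mathsf M(a)[u].$$
A later affine layer multiplies the bound by at most $B$. So the preactivations of layer $j$ satisfy $[u]\le A_j$, where $A_{j+1}=2B\,\mathsf M(2A_j)A_j$.

These numbers do not depend on $D$. If $\sigma$ is $a$-analytic for some $a$, they are finite for small $b$. If $\sigma$ is $a$-analytic for every $a$, they are finite for every $b$. In either case,
$$\Big\|\sup_{\Delta,t}|\Phi^{(D)}(t)|/D!\Big\|_{L^2}\le2A_L\varrho^{-D}.\tag{11}$$

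**Extrapolation.** Fix $P\ge1$ and put $t=\varrho e^{-P}/2$. Interpolate $\Phi$ at the nodes $t(1+j/D)$, for $0\le j<D$, and evaluate the interpolant at $0$. The absolute values of the Lagrange coefficients sum to at most
$$\sum_j\frac{(2D)^{D-1}}{j!\,(D-1-j)!}\le(4e)^D\le e^{3D}.$$
The remainder is at most $(2t)^D\sup|\Phi^{(D)}|/D!$. Average over $z'$ and use (10) and (11). This gives
$$\|h\|_{S,r}\le e^{\Gamma D}\varepsilon+2A_Le^{-PD},\qquad\Gamma=3+\frac{8r^2e^{2P}}{\tau^2b^2}.$$
The choice $D=\lceil\log(1/\varepsilon)/(P+\Gamma)\rceil+\lceil b^2\rceil$ yields transfer with exponent $P/(P+\Gamma)$. If $\varepsilon=0$, let $D\to\infty$ instead.

For the first claim, take $P=1$ and $b$ small. For the second, take $b=re^P/\tau$. Then $\Gamma=11$, and $P$ is arbitrary. ∎

### D.3 Proof of Theorem 3.8(iii)

In this proof, constants may depend on $\sigma,r,\alpha$ and $C_0$.

**Frequency pieces.** Let $\nu=1/10$. Choose a smooth, real, even function $\chi$ supported in $[-\nu,\nu]$ whose translates by $\nu\mathbb Z$ sum to one. Let $\phi$ be its inverse Fourier transform, and put $\phi_\omega(u)=e^{i\omega u}\phi(u)$.

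For nonzero $\omega\in\nu\mathbb Z$ we have $\int\phi_\omega=0$. Hence $\psi=\sigma*\phi_\omega$ is bounded by $\operatorname{Lip}(\sigma)\int|u\phi(u)|\,du$. Write $A_\omega=\sup|\psi|$, and note that $A_{-\omega}=A_\omega$.

The envelope $E(u)=e^{-i\omega u}\psi(u)$ has its spectrum in $[-\nu,\nu]$. By Bernstein's inequality, $E$ is entire, $|E'|\le\nu A_\omega$ on $\mathbb R$, and $|E(u+iv)|\le A_\omega e^{\nu|v|}$. We will show that $A_\omega$ decays exponentially.

**A test function.** Let $\omega$ be large and $A=A_\omega>0$, and work in dimension $d=\lfloor r\omega/\pi\rfloor$. Choose $b\in\mathbb R$ and $\zeta\in\mathbb C$ with $|\zeta|=1$ such that $\zeta\psi(b)\ge0.9A$. For $w$ uniform on $\{\pm d^{-1/2}\}^d$, let
$$h(x)=\mathbb E_w\operatorname{Re}\big[\zeta\psi(\langle w,x\rangle+b)\big].$$
In the convolution defining $\psi$, round the argument by which $\sigma$ is translated to finitely many values. Since $\sigma$ is Lipschitz, this shows that $h/\|\phi\|_{L^1}$ is a uniform limit of networks in $\mathcal N_\sigma(2,1)$.

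**The robust norm is large.** Every $x$ is within distance $\pi d/\omega\le r$ of a point $y$ of the lattice $(2\pi\sqrt d/\omega)\mathbb Z^d$. At such a point, $\omega\langle w,y\rangle\in2\pi\mathbb Z$ for all $w$. Hence
$$h(y)\ge0.9A-\nu A\,\mathbb E_w|\langle w,y\rangle|\ge A\big(0.9-\nu\|y\|/\sqrt d\big).$$
With probability at least $3/4$ we have $\|x\|\le2\sqrt d$, and then $\|y\|\le3\sqrt d$. Thus $\|h\|_{S,r}\ge A/2$.

**The source norm is small.** Consider the Gaussian integral
$$\mathbb E_x\big[\psi(\langle w,x\rangle+b)\,\overline{\psi(\langle w',x\rangle+b)}\big].$$
Extend both factors holomorphically in $x$, and shift the contour by $i(\omega-\nu)(w-w')$. Put $\xi=(\omega-\nu)^2(1-\langle w,w'\rangle)$. On the new contour, each factor has modulus at most $Ae^{-\xi}$, and the modulus of the Gaussian density is multiplied by $e^{\xi}$. So the integral has modulus at most $A^2e^{-\xi}$.

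For independent $w,w'$, Hoeffding's inequality gives $\mathbb P(\langle w,w'\rangle>1/2)\le e^{-d/8}$. For large $\omega$ we conclude that
$$\|h\|_S^2\le A^2\big(e^{-d/8}+e^{-(\omega-\nu)^2/2}\big)\le2A^2e^{-d/8}.$$

**Analytic continuation.** The transfer inequality passes to the uniform limit, so $A\le C(Ae^{-d/16})^\alpha$. Therefore
$$A_\omega\le Ce^{-a_0|\omega|},\qquad a_0=\frac{\alpha r}{16\pi(1-\alpha)}.$$
As a distribution, $\sigma'=\sum_{\omega\in\nu\mathbb Z}\sigma'*\phi_\omega$. Each term is bounded and has compact spectrum, so it is entire and bounded on every strip. For $\omega\ne0$, the term equals $\psi'$. On the strip of half-width $a$, its modulus is at most $(|\omega|+\nu)A_\omega e^{(|\omega|+\nu)a}$.

For $a<a_0$, the series therefore converges uniformly on the strip. Its sum is the required bounded holomorphic extension of $\sigma'$. ∎
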